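\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noisy Gradient Training Beats Kernel Two-Sample Tests\\
by at Most the Square Root of the Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-sample tests that bet on the predictions of a neural network often reject
sooner than kernel tests. We ask how much of this advantage can come from
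training on the labels. Consider any network trained online with sums of $b$
clipped gradients, perturbed by Gaussian noise whose standard deviation is
$\sigma$ times the clipping norm. For $\sigma\ge1$, we show that whatever the
resulting sequential test detects with $n$ observations, a single kernel test
detects with $O(n+n\sqrt b/\sigma)$. The bound does not depend on the
architecture, the number of parameters, the optimizer or the data distribution,
and the features may move arbitrarily far during training. The kernel is
explicit, and is obtained by training the same network on coin-flip labels. The
bound is optimal up to a logarithm. Noise cannot be dispensed with: as
$\sigma\to0$, the largest possible advantage over kernels grows as
$\exp(\Theta(\sigma^{-2}))$. The upper bound extends to independence testing,
although the sequential test based on product kernels can be exponentially
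slower.
\end{abstract}

\tableofcontents

\section{Introduction}

There are two standard ways to test whether distributions $P$ and $Q$ on a
complicated space are equal. Kernel tests~\citep{gretton} compare the average
similarity within and between the samples. Predictive
tests~\citep{lopezpaz,kim} train a classifier and check whether it beats chance.
Podkopaev and Ramdas~\citep{pr} turned the second approach into a sequential
test by betting. On images and other structured data, their test rejected well
before the sequential kernel tests of~\citep{shekhar,skit}.

Such an advantage has two possible sources. The architecture may encode a better
notion of similarity than the kernel it was compared with. In that case, a
better kernel would close the gap. Alternatively, training on the labels may
uncover features that no kernel chosen without the labels could offer. For
\emph{prediction}, the second effect is real: gradient descent can reach a small
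error on problems where kernel methods barely improve on
guessing~\citep{malach}. A test, however, stops at the first reliable sign of a
difference. This paper determines how much the second effect is worth at that
point, for online training with noisy gradients.

Earlier theory does not answer this question. Classifier-based tests attain
minimax rates in several classical models~\citep{kim,gerber}, but quadratic
statistics do well in those models too. Neural tests have been related to kernel
tests when the network stays close to its linearization~\citep{chengxie,khurana},
which excludes feature learning by assumption. The closest result is due to
Malach et al.~\citep{malach}: if approximate gradient descent on the population
loss learns, then some kernel, which may depend on the input distribution, beats
chance by an inverse-polynomial margin. That is a comparison up to polynomial
factors, in a model without samples. With samples, and with sufficiently precise
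gradients, stochastic gradient descent (SGD) on a suitable network can simulate
any efficient learning algorithm~\citep{abbesandon,akmss}. A comparison that
holds for all architectures must therefore limit the precision of the gradients.

\paragraph{Problem Setup.}
As in~\citep{pr}, the observations $O_t=(Z_t,W_t)\in\calZ\times\{\pm1\}$ are
i.i.d. The label $W_t$ is a fair sign, and $Z_t$ has law $P$ if $W_t=1$ and law
$Q$ otherwise. The null hypothesis is $P=Q$. Write
\[
\mu=\tfrac12(P+Q),\qquad \eta(z)=\E[W\mid Z=z].
\]
Let $\nu_0$ be the product of $\mu$ and a fair sign. This is the law of an
observation whose label has been replaced by a coin flip. The law of an actual
observation is $\nu_1=(1+w\eta(z))\,\nu_0$.

\begin{definition}[Noisy gradient learner]\label{def:learner}
Cut the stream into consecutive minibatches $I_1,I_2,\dots$ of size $b$. A
\emph{$(b,\sigma)$-learner} starts from a random seed $U_0$ independent of the
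data. Before round $r$ it chooses, measurably in $(U_0,\dots,U_{r-1})$, a
predictor $g_r:\calZ\to[-1,1]$ and a map $v_r$ from $\calZ\times\{\pm1\}$ to the
Euclidean unit ball of $\mathbb R^p$. It then receives
\[
U_r=\sum_{t\in I_r}v_r(O_t)+\sigma\xi_r,
\]
where the $\xi_r\sim\mathcal N(0,I_p)$ are independent. It has no other access
to the stream.
\end{definition}

In the main example, $v_r$ is the clipped gradient of a loss at the current
weights. This is one pass of differentially private SGD with noise multiplier
$\sigma$~\citep{abadi}. The definition allows any architecture, loss and step
size, pretrained weights, momentum, Adam, and any other processing of the noisy
sums. For $\sigma=1$, the noise in each direction is as large as the maximal
contribution of one example to the sum.

\begin{definition}[Predictive test~\citep{pr}]\label{def:pred}
Let $g^{(t)}=g_r$ for $t\in I_r$. Let the betting fraction $\lambda_t\in[-1,1]$
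be any function of the seed, the noise and $O_1,\dots,O_{t-1}$. The test rejects
at
\[
\tau=\inf\{t:\calK_t\ge1/\alpha\},\qquad
\calK_t=\prod_{i\le t}\bigl(1+\lambda_iW_ig^{(i)}(Z_i)\bigr).
\]
It \emph{detects} $(P,Q)$ by time $n$ if $\Prob(\tau\le n)\ge1/2$.
\end{definition}

The test has level $\alpha$ by Ville's inequality. Both payoffs of~\citep{pr}
are covered, since $g_r$ may be the sign of a score. The wealth and the betting
fractions use the raw data; only training is noisy.

\begin{definition}[Kernel test]\label{def:kernel}
A level-$\alpha$ \emph{kernel test} on $N$ observations computes a symmetric
matrix $A$ with zero diagonal and a threshold $q$, using only $Z_1,\dots,Z_N$
and auxiliary randomness. It rejects if $\sum_{i,j}A_{ij}W_iW_j>q$. Given $A$
and $q$, this event must have probability at most $\alpha$ when the $W_i$ are
independent fair signs.
\end{definition}

The choice $A_{ij}=k(Z_i,Z_j)$ gives the maximum mean discrepancy (MMD) test
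calibrated by random signs~\citep{fromont}. The kernel may depend on the
unlabeled data, as it does with the median heuristic, spectral
regularization~\citep{harchaoui,hagrass} or a nearest-neighbor graph.

\paragraph{Contributions.}
For $c>0$, put
\[
\Lambda_c=1+\frac{\sqrt b}{\sigma}\,e^{c/\sigma^2}.
\]
From any $(b,\sigma)$-learner we build one MMD test that uses $O(\Lambda_4n)$
observations and has high power against every alternative that the predictive
test detects by time $n$ (Theorem~\ref{thm:upper}). Conversely, some learner
beats every kernel test by a factor of $\Lambda_{1/20}$, up to a logarithm
(Theorem~\ref{thm:lower}). Section~\ref{sec:it} treats independence testing.

Several ideas in the proofs are borrowed. Comparing training on true labels with
training on random labels is the ``junk flow'' argument of Abbe and
Sandon~\citep{abbesandon}. Describing a noisy channel by a quadratic form is the
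chi-square contraction method~\citep{act,aclst}. Cheu and Ullman~\citep{cheu}
exchange one example at a time to prove lower bounds for private streaming
algorithms. Combining these ideas leads to a factor of order $b$. The square
root comes from Lemma~\ref{lem:batch}, which also exploits the masking of each
gradient by the rest of its minibatch, and turns this masking into ridge
regularization of the kernel.

\section{Kernels versus Predictors in Two-Sample Testing}\label{sec:tst}

Inner products and norms of functions on $\calZ$ are those of $L^2(\mu)$. We
identify a kernel $k$ with its integral operator, and write $\|k\|_2$ for its
norm in $L^2(\mu\times\mu)$. Then
$\ip{\eta}{k\eta}=\frac14\mathrm{MMD}_k^2(P,Q)$, and on the order of
$\|k\|_2/\ip{\eta}{k\eta}$ observations suffice for the MMD test.

\paragraph{The Matching Kernel.}
Algorithm~\ref{alg:kernel} trains the learner on coin flips and compares two
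points through the gradients that they produce along the way. When the gradients
have norm one, the exponential in~\eqref{eq:G} is the Gaussian kernel
$\exp(-\|v-v'\|^2/\sigma^2)$. Beyond running the learner, the algorithm needs
only inner products of gradients and inverses of matrices of size less than $b$.

\begin{algorithm}[htb]
\caption{A kernel from a learner trained on coin flips}\label{alg:kernel}
\textbf{Input:} a $(b,\sigma)$-learner, a horizon $n=Rb$, and $2n$ unlabeled
points from $\mu$.
\begin{enumerate}
\item Give the first $n$ points independent fair labels and run the learner on
them. Record $(g_r,v_r)_{r\le R}$, and call the remaining points
$Z'_1,\dots,Z'_n$.
\item For each $r$, set
\begin{equation}\label{eq:G}
G_r(z,z')=\frac14\sum_{w,w'\in\{\pm1\}}ww'
\exp\Bigl(\frac{2\ip{v_r(z,w)}{v_r(z',w')}-2}{\sigma^2}\Bigr).
\end{equation}
\item For $1\le j\le b$, let $\mathbf G_{r,j}=(G_r(Z'_i,Z'_l))_{i,l<j}$ and
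$\mathbf a_{r,j}(z)=(G_r(z,Z'_i))_{i<j}$. Set
\begin{align*}
k_{r,j}(z,z')&=G_r(z,z')-\mathbf a_{r,j}(z)^\top(I+\mathbf G_{r,j})^{-1}
\mathbf a_{r,j}(z'),\\
k_{r,0}(z,z')&=g_r(z)g_r(z')/\widehat V_r,\qquad
\widehat V_r=\frac1n\Bigl(1+\sum_{i\le n}g_r(Z'_i)^2\Bigr).
\end{align*}
\item Return $\displaystyle
k=\frac1R\sum_{r=1}^R\Bigl(k_{r,0}+e^{4/\sigma^2}\sum_{j=1}^bk_{r,j}\Bigr)$.
\end{enumerate}
\end{algorithm}

The \emph{matching test} discards the labels of an initial part of the sample
and runs Algorithm~\ref{alg:kernel} on $O(\log(1/\alpha))$ disjoint blocks of
it. It adds the resulting kernels and performs an MMD test on the remaining
observations. The exact sizes are given in the proof of Lemma~\ref{lem:test}.
Our main result, proved in Appendix~\ref{app:tst}, is the following.

\begin{theorem}\label{thm:upper}
Let $\alpha\le1/10$. There is a constant $C_\alpha$, depending only on $\alpha$,
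such that for every $b\ge1$, $\sigma>0$, every $(b,\sigma)$-learner and every
multiple $n$ of $b$:
\begin{enumerate}
\item The matching test is a level-$\alpha$ kernel test on at most
$C_\alpha\Lambda_4n$ observations.
\item If the predictive test, with any betting fractions, detects $(P,Q)$ by
time $n$, then the matching test rejects under $(P,Q)$ with probability at least
$1-\alpha$.
\end{enumerate}
\end{theorem}

One test serves all pairs $(P,Q)$, and it is told nothing about them. No
smoothness or stability of the network is assumed. The reason is that the
learner can adapt its features to $\eta$ only after its updates have become
distinguishable from those produced by coin flips. Until then it follows a
trajectory that can be simulated without labels, so the first evidence must be
visible in the gradients or predictions along that trajectory. What the network
learns afterwards may be out of reach for kernels, but a test does not need it.

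\paragraph{Optimality.}
The next theorem, also proved in Appendix~\ref{app:tst}, shows that no other
choice of kernel does substantially better. Its alternatives are localized: one
unknown feature among many uncorrelated ones has a small shift in mean.

\begin{theorem}\label{thm:lower}
There is a universal $\alpha_0>0$ such that for every $\alpha\le\alpha_0$,
$b\ge1$ and $\sigma>0$, one can find a $(b,\sigma)$-learner, a multiple $n$ of
$b$ and a finite family of alternatives with these properties:
\begin{enumerate}
\item The predictive test with $\lambda_t=1/2$ detects every member of the
family by time $n$.
\item A level-$\alpha$ kernel test with power at least $1-\alpha$ against every
member needs at least $c_\alpha n\Lambda_{1/20}/\log(2\Lambda_{1/20})$
observations, where $c_\alpha>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

Together, the theorems describe the largest possible advantage over kernels. It
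is bounded when $\sigma\ge\sqrt b$, and in particular for single-example updates
with $\sigma\ge1$. It equals $\sqrt b/\sigma$, up to a logarithm, when
$1\le\sigma\le\sqrt b$. For small $\sigma$ it is
$\sqrt b\,\exp(\Theta(\sigma^{-2}))$, again up to a logarithm.

\begin{remark}
The matching test can be run sequentially. Apply it to successive blocks, and
after each block multiply the wealth by
$\frac12+\frac1{2\alpha}\mathbf 1\{\text{reject}\}$. This wealth is a
supermartingale under the null. Under the alternatives of
Theorem~\ref{thm:upper}, it reaches $1/\alpha$ after $O(1)$ blocks in
expectation.
\end{remark}

\section{Kernels versus Predictors in Independence Testing}\label{sec:it}

The predictive independence test of~\citep{pr} takes two points $(X,Y)$ and
$(X',Y')$ from $P_{XY}$ at each step. For a predictor $g$ with values in
$[-1,1]$, its payoff is $\tilde g(X,X',Y,Y')$, where
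\[
\tilde g(x,x',y,y')=\tfrac14\bigl(g(x,y)+g(x',y')-g(x,y')-g(x',y)\bigr).
\]
Draw a fair sign $W$. Let $Z=(X,X',Y,Y')$ if $W=1$, and $Z=(X,X',Y',Y)$
otherwise. The payoff equals $W\tilde g(Z)$, and a clipped gradient computed
from the two points is a function of $(Z,W)$. If $X$ and $Y$ are independent,
then so are $Z$ and $W$. The test is therefore an instance of
Definition~\ref{def:pred}, and we obtain the following.

\begin{corollary}
Theorem~\ref{thm:upper} holds for the predictive independence test with a
$(b,\sigma)$-learner, when each pair of points counts as one observation.
\end{corollary}

The resulting kernel acts jointly on the coordinates of $Z$. In contrast, the
sequential Hilbert--Schmidt independence test (SKIT)~\citep{skit}, the reference
test in~\citep{pr}, uses a product $k_X(x,x')k_Y(y,y')$ of kernels with values
in $[0,1]$. Its payoff is $2\tilde g$, for a predictable $g$ in the unit ball of
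the product's reproducing kernel Hilbert space (RKHS). This restriction is
costly even when there is nothing to learn; the proof is in
Appendix~\ref{app:it}.

\begin{proposition}\label{prop:hsic}
For every $d$ there are a law $P_{XY}$ on pairs of $(d+1)$-bit strings and a
fixed predictor for which the predictive test has
$\E\tau=O(1+\log(1/\alpha))$. Under the same law, SKIT rejects within $n$ steps
with probability at most $\alpha\exp(n2^{-d/2})$, for every choice of $k_X$ and
$k_Y$.
\end{proposition}

\section{Conclusion}

For online training with noisy gradients and $\sigma\ge1$, learning features
from the labels saves at most a factor of order $1+\sqrt b/\sigma$ in sample
size, however large the network is. Any further advantage over a given kernel
test is due to the choice of that kernel, and Algorithm~\ref{alg:kernel}
recovers it without labels.

The experiments in~\citep{pr} use several epochs and no added noise, so our
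upper bounds do not apply to them. By Theorem~\ref{thm:lower}, a comparison
without noise must use properties of the particular architecture or optimizer.
We have not optimized the constants or evaluated the matching test empirically.
Appendix~\ref{app:epochs} shows that with several noisy epochs the advantage is
still bounded independently of the network and of $n$. We leave open whether its
dependence on $b$ remains a square root.

\begin{thebibliography}{99}\small
\bibitem{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov,
K. Talwar, and L. Zhang. Deep learning with differential privacy. \emph{CCS},
2016.
\bibitem{akmss} E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the
power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS},
2021.
\bibitem{abbesandon} E. Abbe and C. Sandon. Polynomial-time universality and
limitations of deep learning. \emph{Comm. Pure Appl. Math.}, 2023.
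\bibitem{aclst} J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi.
Interactive inference under information constraints. \emph{IEEE Trans. Inform.
Theory}, 2022.
\bibitem{act} J. Acharya, C. L. Canonne, and H. Tyagi. Inference under
information constraints I: Lower bounds from chi-square contraction. \emph{IEEE
Trans. Inform. Theory}, 2020.
\bibitem{chengxie} X. Cheng and Y. Xie. Neural tangent kernel maximum mean
discrepancy. \emph{NeurIPS}, 2021.
\bibitem{cheu} A. Cheu and J. Ullman. The limits of pan privacy and shuffle
privacy for learning and estimation. \emph{STOC}, 2021.
\bibitem{dks} A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum
correlation coefficient. \emph{Bernoulli}, 2001.
\bibitem{fromont} M. Fromont, B. Laurent, M. Lerasle, and P. Reynaud-Bouret.
Kernels based tests with non-asymptotic bootstrap approaches for two-sample
problems. \emph{COLT}, 2012.
\bibitem{gerber} P. R. Gerber, Y. Han, and Y. Polyanskiy. Minimax optimal
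testing by classification. \emph{COLT}, 2023.
\bibitem{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf, and
A. Smola. A kernel two-sample test. \emph{JMLR}, 2012.
\bibitem{hagrass} O. Hagrass, B. Sriperumbudur, and B. Li. Spectral regularized
kernel two-sample tests. \emph{Ann. Statist.}, 2024.
\bibitem{harchaoui} Z. Harchaoui, F. Bach, and E. Moulines. Testing for
homogeneity with kernel Fisher discriminant analysis. \emph{NeurIPS}, 2007.
\bibitem{khurana} V. Khurana, X. Cheng, and A. Cloninger. Training guarantees of
neural network classification two-sample tests by kernel analysis. Preprint,
2024.
\bibitem{kim} I. Kim, A. Ramdas, A. Singh, and L. Wasserman. Classification
accuracy as a proxy for two-sample testing. \emph{Ann. Statist.}, 2021.
\bibitem{lopezpaz} D. Lopez-Paz and M. Oquab. Revisiting classifier two-sample
tests. \emph{ICLR}, 2017.
\bibitem{malach} E. Malach, P. Kamath, E. Abbe, and N. Srebro. Quantifying the
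benefit of using differentiable learning over tangent kernels. \emph{ICML},
2021.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem{skit} A. Podkopaev, P. Bl\"obaum, S. Kasiviswanathan, and A. Ramdas.
Sequential kernelized independence testing. \emph{ICML}, 2023.
\bibitem{pr} A. Podkopaev and A. Ramdas. Sequential predictive two-sample and
independence testing. \emph{NeurIPS}, 2023. arXiv:2305.00143.
\bibitem{shekhar} S. Shekhar and A. Ramdas. Nonparametric two-sample testing by
betting. \emph{IEEE Trans. Inform. Theory}, 2024.
\bibitem{ville} J. Ville. \emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.
\end{thebibliography}

\appendix

\section{Training with Several Epochs}\label{app:epochs}

A \emph{$(b,\sigma,M)$-learner} is as in Definition~\ref{def:learner}, with two
changes. First, the minibatches are arbitrary $b$-element subsets of
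$\{1,\dots,n\}$, determined by the seed, and each index lies in at most $M$ of
them. Second, the predictor $g^{(t)}$ depends only on the seed and on an initial
run of rounds whose minibatches lie in $\{1,\dots,t-1\}$. The following bound is
proved in Appendix~\ref{app:epochsproof}.

\begin{theorem}\label{thm:epochs}
Let $\alpha\le1/10$. For every $(b,\sigma,M)$-learner there is a level-$\alpha$
kernel test on at most $C_\alpha e^{12Mb/\sigma^2}n$ observations with power at
least $1-\alpha$ against every pair that the predictive test detects by time
$n$. Here $C_\alpha$ depends only on $\alpha$.
\end{theorem}

\section{Proofs}

\subsection{Auxiliary Results}

The Hellinger distance is given by $H^2(L,L')=\int(\sqrt{dL}-\sqrt{dL'})^2$. It
is a metric, it does not increase under Markov kernels, and it is at least the
total variation distance. Ville's inequality~\citep{ville} states that a
nonnegative supermartingale started at $1$ ever reaches $x$ with probability at
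most $1/x$.

\begin{proposition}\label{prop:anti}
There is a universal $c_0>0$ with the following property. If $T$ is a polynomial
of degree at most two in independent signs whose means lie in $[-1/2,1/2]$, then
$\Prob(T-\E T\ge c_0\sqrt{\operatorname{Var}T})\ge c_0$.
\end{proposition}

\begin{proof}
We may assume that $\E T=0$ and $\E T^2=1$. By hypercontractivity
\citep[Chapter 10]{odonnell}, $\E T^4\le C$ for a universal $C$. H\"older's
inequality gives $\E|T|\ge C^{-1/2}$, so $\E T_+\ge C^{-1/2}/2$. Now apply the
Paley--Zygmund inequality to $T_+$.
\end{proof}

\subsection{Supporting Lemmas}

Fix a map $v$ into the unit ball, and define $G$ from $v$ as in~\eqref{eq:G}.
The kernel $\exp((2\ip{x}{x'}-2)/\sigma^2)$ is positive semidefinite, and on the
unit ball its values lie in $[e^{-4/\sigma^2},1]$. If $\psi$ is its feature map,
then $G$ has the feature map
$\varphi(z)=\frac12(\psi(v(z,1))-\psi(v(z,-1)))$, and
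\begin{equation}\label{eq:diag}
\|\varphi(z)\|^2\le\tfrac12\bigl(1-e^{-4/\sigma^2}\bigr)
\le\min\{1/2,\,2/\sigma^2\}.
\end{equation}
With $m=\int\eta\varphi\,d\mu$ and $\Sigma=\int\varphi\otimes\varphi\,d\mu$,
define
\begin{equation}\label{eq:DB}
D(v)=e^{4/\sigma^2}\sum_{j=1}^b\ip{m}{(I+j\Sigma)^{-1}m},\qquad
B(g)=\frac{\ip{\eta}{g}^2}{\|g\|^2+1/n}.
\end{equation}
These quantities measure the signal in the gradients and in the predictions.
Throughout, $\delta=10^{-3}$.

\begin{lemma}[One minibatch]\label{lem:batch}
For $i\in\{0,1\}$, let $L_i$ be the law of $\sum_{t\le b}v(O_t)+\sigma\xi$ when
the $O_t$ are i.i.d.\ from $\nu_i$. Then $H^2(L_0,L_1)\le2bD(v)$.
\end{lemma}

\begin{proof}
Let $O_1,O_2,\dots$ be i.i.d.\ from $\nu_0$, and let
$U^{(j)}=\sum_{t\le j}v(O_t)+\sigma\xi$. Define seminorms on $L^2(\mu)$ by
\[
|f|_j^2=\E\Bigl[\E\bigl[W_1f(Z_1)\mid U^{(j)}\bigr]^2\Bigr].
\]

\emph{Step 1: exchanging one example at a time.}
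Changing the law of $O_1$ to $\nu_1$ multiplies the density of $U^{(j)}$ by
$1+\E[W_1\eta(Z_1)\mid U^{(j)}]$. Since $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$,
this moves the law of $U^{(j)}$ by at most $|\eta|_j$ in Hellinger distance.
Adding $b-j$ independent terms $v(O)$ with $O\sim\nu_1$ does not increase that
distance. So the noisy sums of minibatches with $j$ and with $j-1$ examples from
$\nu_0$, the others being from $\nu_1$, are within distance $|\eta|_j$. By the
triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:hybrid}
H^2(L_0,L_1)\le b\sum_{j=1}^b|\eta|_j^2.
\end{equation}

\emph{Step 2: masking by the other examples.}
By symmetry, $\E[W_1f(Z_1)\mid U^{(j)}]$ is also the conditional expectation of
$j^{-1}\sum_{t\le j}W_tf(Z_t)$. The terms of this sum are independent and
centered, so Jensen's inequality gives
\begin{equation}\label{eq:mask}
|f|_j^2\le\|f\|^2/j.
\end{equation}
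This is the mechanism behind the maximal correlation bound of~\citep{dks}.

\emph{Step 3: masking by the noise.}
We show that
\begin{equation}\label{eq:noise}
|f|_j^2\le e^{4/\sigma^2}\ip{f}{Gf}.
\end{equation}
Since $O_1\to U^{(1)}\to U^{(j)}$ is a Markov chain, $|f|_j\le|f|_1$, and it
suffices to take $j=1$. Put $u=v(O_1)/\sigma$, $F=W_1f(Z_1)$ and $\bar u=\E u$.
Let $(u',F')$ be an independent copy of $(u,F)$, and let $\gamma$ be the
standard Gaussian density. Jensen's inequality for the logarithm gives
\[
\E\gamma(y-u)\ge\gamma(y-\bar u)\,e^{-(\sigma^{-2}-\|\bar u\|^2)/2}.
\]
Also,
$\int\gamma(y-u)\gamma(y-u')/\gamma(y-\bar u)\,dy=e^{\ip{u-\bar u}{u'-\bar u}}$.
Therefore
\[
|f|_1^2=\int\frac{(\E[F\gamma(y-u)])^2}{\E\gamma(y-u)}\,dy
\le e^{(\sigma^{-2}-\|\bar u\|^2)/2}\,
\E\bigl[FF'e^{\ip{u-\bar u}{u'-\bar u}}\bigr].
\]
In the RKHS of $e^{\ip{x}{x'}}$, the function $x\mapsto e^{-\ip{x}{\bar u}}$ has
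squared norm $e^{\|\bar u\|^2}$. In the positive semidefinite order on kernels,
this means that
$e^{-\ip{x}{\bar u}}e^{-\ip{x'}{\bar u}}\preceq e^{\|\bar u\|^2}e^{\ip{x}{x'}}$.
Multiplying both sides by $e^{\|\bar u\|^2}e^{\ip{x}{x'}}$ preserves the order,
by the Schur product theorem, and yields
\[
e^{\ip{x-\bar u}{x'-\bar u}}\preceq e^{2\|\bar u\|^2}e^{2\ip{x}{x'}}.
\]
As $\|\bar u\|\le1/\sigma$, we obtain
$|f|_1^2\le e^{2/\sigma^2}\E[FF'e^{2\ip{u}{u'}}]=e^{4/\sigma^2}\ip{f}{Gf}$.

\emph{Step 4: combining the two bounds.}
Write $\eta=f_1+f_2$ with $f_1=(I+jG)^{-1}\eta$ and $f_2=jGf_1$.
Apply~\eqref{eq:noise} to $f_1$ and~\eqref{eq:mask} to $f_2$:
\[
|\eta|_j^2\le2e^{4/\sigma^2}\bigl(\ip{f_1}{Gf_1}+\|f_2\|^2/j\bigr)
=2e^{4/\sigma^2}\ip{\eta}{G(I+jG)^{-1}\eta}.
\]
Let $\Phi$ send a feature vector $x$ to the function
$\ip{x}{\varphi(\cdot)}\in L^2(\mu)$. Then $G=\Phi\Phi^*$, $\Sigma=\Phi^*\Phi$
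and $m=\Phi^*\eta$. So the last inner product equals
$\ip{m}{(I+j\Sigma)^{-1}m}$, and~\eqref{eq:hybrid} gives the claim.
\end{proof}

\begin{lemma}[Rejection requires a margin]\label{lem:wealth}
Let $\alpha\le1/10$, and let each $g^{(t)}$ be a function of the seed, the noise
and $O_1,\dots,O_{t-1}$. If $\Prob(\tau\le n)\ge1/2$, then
$\Prob\bigl(\sum_{t\le n}B(g^{(t)})>\delta\bigr)\ge0.15$.
\end{lemma}

\begin{proof}
For $|x|\le1$ we have
$1+x/2-\sqrt{1+x}=(x^2/4)/(1+x/2+\sqrt{1+x})\ge x^2/12$. Hence, for fixed $g$
and $|\lambda|\le1$,
\[
\E\sqrt{1+\lambda Wg(Z)}
\le1+\frac\lambda2\ip{\eta}{g}-\frac{\lambda^2}{12}\Bigl(\|g\|^2+\frac1n\Bigr)
+\frac1{12n}
\le\exp\Bigl(\frac34B(g)+\frac1{12n}\Bigr).
\]
It follows that
$\sqrt{\calK_t}\exp(-\frac34\sum_{i\le t}B(g^{(i)})-\frac t{12n})$ is a
nonnegative supermartingale. By Ville's inequality,
\[
\Prob\Bigl(\tau\le n,\ \sum_{t\le n}B(g^{(t)})\le\delta\Bigr)
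\le\sqrt\alpha\,e^{3\delta/4+1/12}<0.35.\qedhere
\]
\end{proof}

\begin{lemma}[From a random kernel to a test]\label{lem:test}
Let $c\in(0,1)$ and $\Lambda\ge1$. Suppose that a randomized procedure turns at
most $3n$ unlabeled points into a bounded positive semidefinite kernel $k$. Then
there is a level-$\alpha$ kernel test on at most $C(c,\alpha)\Lambda n$
observations that has power at least $1-\alpha$ against every $(P,Q)$ for which
\[
\Prob\bigl(\ip{\eta}{k\eta}\ge c/n\bigr)\ge c
\qquad\text{and}\qquad\E\|k\|_2\le\Lambda.
\]
\end{lemma}

\begin{proof}
Run the procedure independently on $J=\lceil c^{-1}\log(3/\alpha)\rceil$
disjoint blocks, and let $\bar k$ be the sum of the outputs. Take
$N=\lceil300J\Lambda n/(c\alpha^2)\rceil$ further observations. Set
$A_{ij}=\bar k(Z_i,Z_j)$ for distinct indices among these, and $A_{ij}=0$
otherwise. Let $q=\sqrt{2/\alpha}\,\|A\|_F$. For fair signs the statistic has
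mean zero and variance $2\|A\|_F^2$, so the level is at most $\alpha$ by
Chebyshev's inequality.

Let $s=\ip{\eta}{\bar k\eta}$ and $F=\|\bar k\|_2$. With probability at least
$1-2\alpha/3$, both $s\ge c/n$ and $F\le3J\Lambda/\alpha$. Condition on such a
kernel, so that $x:=F/(Ns)\le\alpha/100$. Let $\hat s$ and $\hat q$ be the
statistic and the threshold divided by $N(N-1)$. Then $\E\hat s=s$. Positive
semidefiniteness gives $\|\bar k\eta\|^2\le Fs$. By the variance formula for
U-statistics and the definition of $q$,
\[
\operatorname{Var}\hat s\le\frac{4Fs}N+\frac{4F^2}{N^2},\qquad
\E\hat q^{\,2}\le\frac{4F^2}{\alpha N^2}.
\]
The test therefore fails to reject with conditional probability at most
\[
\Prob(\hat s\le s/2)+\Prob(\hat q>s/2)\le16x+16x^2+16x^2/\alpha\le\alpha/3.
\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:tst}}\label{app:tst}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
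Let $\varphi_r,m_r,\Sigma_r$ be associated with $v_r$ as above, and let
$\Omega_{r,j}=I+\sum_{i<j}\varphi_r(Z'_i)\otimes\varphi_r(Z'_i)$. By the
Woodbury identity,
\[
k_{r,j}(z,z')=\ip{\varphi_r(z)}{\Omega_{r,j}^{-1}\varphi_r(z')},\qquad j\ge1.
\]
So the output $k$ of Algorithm~\ref{alg:kernel} is bounded and positive
semidefinite. The matching test is the test of Lemma~\ref{lem:test} with
$c=\delta/2$ and $\Lambda=7\Lambda_4$, which proves the first claim. Fix a pair
$(P,Q)$ that is detected by time $n$. It remains to verify the two conditions of
that lemma.

\emph{Step 1: the signal is present when training on coin flips.}
Let $\Prob_1$ and $\Prob_0$ be the laws of $(U_0,\dots,U_R)$ when the learner is
run for all $R$ rounds on data from $\nu_1$ and $\nu_0$, respectively. Under
both laws, we evaluate $B$ and $D$ with the true $\eta$. The sum
\[
S_r=b\sum_{i\le r}\bigl(B(g_i)+D(v_i)\bigr)
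\]
is nondecreasing in $r$ and is determined before round $r$. By
Lemma~\ref{lem:wealth}, $\Prob_1(S_R>\delta)\ge0.15$.

Define a third law $\Prob'$ by drawing minibatch $r$ from $\nu_1$ if
$S_r\le\delta$, and from $\nu_0$ otherwise. It agrees with $\Prob_1$ until $S_r$
first exceeds $\delta$, so $\Prob'(S_R>\delta)\ge0.15$. Consider the conditional
laws of $U_r$ given the past under $\Prob'$ and $\Prob_0$. Let $\rho_r$ be their
likelihood ratio and $h_r$ their Hellinger distance. Lemma~\ref{lem:batch} gives
$h_r^2\le2bD(v_r)\mathbf 1\{S_r\le\delta\}$. Hence $\sum_rh_r^2\le2\delta$ and
$\prod_r(1-h_r^2/2)\ge1-\delta$ on every path. Under $\Prob_0$, the conditional
mean of $\sqrt{\rho_r}$ is $1-h_r^2/2$, and so
\[
1=\E_0\prod_{r\le R}\frac{\sqrt{\rho_r}}{1-h_r^2/2}
\le\frac1{1-\delta}\,\E_0\sqrt{\frac{d\Prob'}{d\Prob_0}}.
\]
Thus $H^2(\Prob',\Prob_0)\le2\delta$, and
\begin{equation}\label{eq:nullsignal}
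\Prob_0(S_R>\delta)\ge0.15-\sqrt{2\delta}\ge0.1.
\end{equation}
The run in Algorithm~\ref{alg:kernel} has law $\Prob_0$.

\emph{Step 2: the kernel retains the signal.}
Condition on that run. For $j\ge1$, put $x=(I+j\Sigma_r)^{-1}m_r$ and
$d_{r,j}=\ip{m_r}{x}$. If $d_{r,j}>0$, the Cauchy--Schwarz inequality gives
\[
\ip{\eta}{k_{r,j}\eta}=\ip{m_r}{\Omega_{r,j}^{-1}m_r}
\ge\frac{d_{r,j}}{\zeta_{r,j}},\qquad
\zeta_{r,j}:=\frac{\ip{x}{\Omega_{r,j}x}}{d_{r,j}}.
\]
Since $\E\Omega_{r,j}\preceq I+j\Sigma_r$, we have $\E\zeta_{r,j}\le1$. The same
two conclusions hold for $j=0$, with $d_{r,0}=B(g_r)$ and
$\zeta_{r,0}=\widehat V_r/(\|g_r\|^2+1/n)$.

Put $\omega_0=1$ and $\omega_j=e^{4/\sigma^2}$ for $j\ge1$. Below, sums run over
the pairs $(r,j)$ with $d_{r,j}>0$, so that $\sum\omega_jd_{r,j}=S_R/b$. If
$S_R>0$, another application of Cauchy--Schwarz gives
\[
R\ip{\eta}{k\eta}\ge
\frac{\bigl(\sum\omega_jd_{r,j}\bigr)^2}{\sum\omega_jd_{r,j}\zeta_{r,j}}.
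\]
By Markov's inequality, the denominator is at most $2S_R/b$ with conditional
probability at least $1/2$. On that event $\ip{\eta}{k\eta}\ge S_R/(2n)$.
Together with~\eqref{eq:nullsignal}, this shows that
\[
\Prob\bigl(\ip{\eta}{k\eta}\ge\delta/(2n)\bigr)\ge1/20.
\]

\emph{Step 3: the kernel has small norm.}
Condition on the run again. With an extra independent point $Z'_0\sim\mu$ and
the convention $0/0=0$, exchangeability gives
\begin{equation}\label{eq:rankone}
\E\|k_{r,0}\|_2=\E\frac{\|g_r\|^2}{\widehat V_r}
\le n\,\E\frac{g_r(Z'_0)^2}{\sum_{i=0}^ng_r(Z'_i)^2}\le1.
\end{equation}
Now fix $r$ and $j\ge1$. Let $x_1,x_2$ be the features $\varphi_r$ of two fresh
points from $\mu$, and let $x_3,\dots,x_{j+1}$ be those of
$Z'_1,\dots,Z'_{j-1}$. Consider the matrices
\[
\Pi=\Bigl(\bigl\langle x_i,(I+\textstyle\sum_tx_t\otimes x_t)^{-1}x_l
\bigr\rangle\Bigr)_{i,l\le j+1},\qquad
\Theta=\bigl(\ip{x_i}{\Omega_{r,j}^{-1}x_l}\bigr)_{i,l\le2}.
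\]
Then $\E\|k_{r,j}\|_2^2=\E\Theta_{12}^2$. Since $0\preceq\Pi\preceq I$, the
bound~\eqref{eq:diag} gives
\[
\sum_l\Pi_{1l}^2\le\Pi_{11}\le\|x_1\|^2\le2/\sigma^2.
\]
The $x_i$ are exchangeable, so $\E\Pi_{12}^2\le2/(\sigma^2j)$. By the Woodbury
identity, the upper left $2\times2$ block of $\Pi$ is $I-(I+\Theta)^{-1}$. Hence
$\Theta_{12}=\Pi_{12}\det(I+\Theta)$. The diagonal entries of $\Theta$ are at
most $1/2$ by~\eqref{eq:diag}, so $1\le\det(I+\Theta)\le9/4$. It follows that
\[
\E\|k\|_2\le1+e^{4/\sigma^2}\sum_{j=1}^b\frac94\sqrt{\frac2{\sigma^2j}}
\le7\Lambda_4.
\]
Both conditions of Lemma~\ref{lem:test} hold, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\alpha_0=\min\{c_0/2,1/10\}$, with $c_0$ from
Proposition~\ref{prop:anti}. Below, $c$ and $C$ denote positive universal
constants.

\emph{Step 1: the alternatives.}
Let $[x]$ be the integer nearest to $x$, let $\xi\sim\mathcal N(0,1)$, and put
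$\beta=\min\{\sigma^2,\E([\sigma\xi]^2)\}$. For $\sigma\le1$,
\[
\E([\sigma\xi]^2)=\sum_{i\ge1}(2i-1)\Prob\bigl(|\sigma\xi|\ge i-\tfrac12\bigr)
\le\sum_{i\ge1}(2i-1)e^{-(2i-1)^2/(8\sigma^2)}\le Ce^{-1/(8\sigma^2)}.
\]
Therefore $1/\beta\ge c\sigma^{-2}e^{1/(10\sigma^2)}$ for all $\sigma>0$. Let
$d$ be the largest power of two not exceeding $\max\{2,b/\beta\}$, so that
\begin{equation}\label{eq:d}
\sqrt d\ge c\Lambda_{1/20}.
\end{equation}
Let $\mu$ be uniform on $\calZ=\{0,1\}^{\log_2d}$, and let
$\chi_s(z)=(-1)^{s\cdot z}$. The family consists of the $d-1$ pairs
$P=(1+\varepsilon\chi_s)\mu$, $Q=(1-\varepsilon\chi_s)\mu$ with $s\ne0$, for
which $\eta=\varepsilon\chi_s$. We keep $b,\sigma,\alpha$ fixed and take
$\varepsilon\le1/2$ sufficiently small.

\emph{Step 2: the learner.}
Let $v_r(z,w)=we_z\in\mathbb R^d$, the gradient of the margin of a linear model
with one-hot features. Then $U_r$ is an integer vector plus Gaussian noise. If
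$\beta<\sigma^2$, the learner rounds each coordinate. In either case it obtains
a vector $\tilde U_r$, equal to $\sum_{t\in I_r}W_te_{Z_t}$ plus independent
centered noise of variance $\beta$ in each coordinate. It predicts $0$ for the
first
\[
n_1=b\lceil16\log(8d)/(b\varepsilon^2)\rceil
\]
observations. It then finds the $\hat s\ne0$ that maximizes
$\sum_{r\le n_1/b}\sum_z\chi_{\hat s}(z)\tilde U_r(z)$, and predicts
$\varepsilon\chi_{\hat s}$ from then on.

If $d=2$, then $\hat s=s$. Otherwise $d\beta\le b$. One round then contributes
to the score of $s'$ a variable with mean $b\varepsilon\mathbf 1\{s'=s\}$,
variance at most $b+d\beta\le2b$, and third absolute moment bounded uniformly in
$\varepsilon$. An error requires the true score to fall below its mean, or
another score to exceed its mean, by at least $n_1\varepsilon/2$. By the central
limit theorem and a union bound,
\[
\limsup_{\varepsilon\to0}\Prob(\hat s\ne s)
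\le d\lim_{\varepsilon\to0}e^{-n_1\varepsilon^2/16}=1/8.
\]
Let $\ell=\log(1/\alpha)$ and $n_2=b\lceil8\ell/(b\varepsilon^2)\rceil$. If
$\hat s=s$, each later increment of the log-wealth has mean
$(3/8+o(1))\varepsilon^2$ and variance $(1/4+o(1))\varepsilon^2$. After $n_2$
increments, the log-wealth converges in law to $\mathcal N(3\ell,2\ell)$, which
is below $\ell$ with probability at most $\alpha$. So for small $\varepsilon$,
every member of the family is detected by time
\begin{equation}\label{eq:n}
n=n_1+n_2\le C\log(d/\alpha)/\varepsilon^2.
\end{equation}

\emph{Step 3: kernel tests.}
Consider a level-$\alpha$ kernel test on $N$ observations with power at least
$1-\alpha$ against the family. The law of $(Z_1,\dots,Z_N,A,q)$ does not depend
on $s$. For fair signs, the statistic has mean zero and standard deviation
$\sqrt2\|A\|_F$. Since $\alpha<c_0$, Proposition~\ref{prop:anti} forces
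$q\ge c_0\|A\|_F$.

Put $x_s=(\chi_s(Z_i))_{i\le N}$. Under the alternative $s$, the conditional
mean of the statistic is $\varepsilon^2x_s^\top Ax_s$. Let $\mathcal S$ be the
set of $s\ne0$ for which this mean exceeds $q$. If $s\notin\mathcal S$, then
Proposition~\ref{prop:anti}, applied to the negative of the statistic, shows
that the test accepts with conditional probability at least $c_0$. Hence
$\Prob(s\notin\mathcal S)\le\alpha/c_0\le1/2$, and $\E|\mathcal S|\ge d/4$.

If $A=0$, then $\mathcal S$ is empty. Otherwise, sum the inequalities
$c_0\|A\|_F\le\varepsilon^2x_s^\top Ax_s$ over $s\in\mathcal S$ and use
Cauchy--Schwarz. In both cases,
\[
c_0|\mathcal S|\le\varepsilon^2\Bigl\|\sum_{s\in\mathcal S}x_sx_s^\top\Bigr\|_F
\le\varepsilon^2\Bigl(\sum_{s,s'}(x_s^\top x_{s'})^2\Bigr)^{1/2}.
\]
The expectation of $(x_s^\top x_{s'})^2$ is $N^2$ if $s=s'$, and $N$ otherwise.
Taking expectations gives
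\[
c_0d/4\le\varepsilon^2\bigl(N\sqrt d+d\sqrt N\bigr).
\]
So $N\ge\min\{c_0\sqrt d/(8\varepsilon^2),\,c_0^2/(64\varepsilon^4)\}$. For
small $\varepsilon$, the first term is the minimum. By~\eqref{eq:n} we get
$N/n\ge c\sqrt d/\log(d/\alpha)$, and~\eqref{eq:d} completes the proof.
\end{proof}

\subsection{Proof for Section~\ref{sec:it}}\label{app:it}

\begin{proof}[Proof of Proposition~\ref{prop:hsic}]
On pairs of strings in $\{0,1\}^{d+1}$, define
$h(x,y)=(-1)^{x_0+y_0+\sum_{i=1}^dx_iy_i}$. Let $P_{XY}$ have density $1+h$ with
respect to the uniform law. Its marginals are uniform, and $h(X,Y)=1$ almost
surely. With the predictor $h$, the payoffs are i.i.d., lie in $[0,1]$ and have
mean $1/2$. For $\lambda_t=1/2$, Wald's identity gives
$\E\tau=O(1+\log(1/\alpha))$.

The matrix $((-1)^{\sum_{i=1}^dx_iy_i})$ has orthogonal rows. So $h$, as an
integral operator between the two marginal $L^2$ spaces, has norm $2^{-d/2}$.
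Let $\Phi_X$ and $\Phi_Y$ be the inclusions of the two RKHSs into these spaces.
They have Hilbert--Schmidt norm at most one, because the kernels are bounded by
one. The cross-covariance operator $\Phi_X^*h\Phi_Y$ therefore has
Hilbert--Schmidt norm at most $2^{-d/2}$. For $g$ in the unit ball of the
product RKHS, it follows that
\[
|\E[2\tilde g]|=|\E_{P_{XY}}g-\E_{P_X\times P_Y}g|\le2^{-d/2}.
\]
Hence the wealth of SKIT after $t$ steps, multiplied by $\exp(-t2^{-d/2})$, is a
nonnegative supermartingale. Ville's inequality gives the claim.
\end{proof}

\subsection{Proof for Appendix~\ref{app:epochs}}\label{app:epochsproof}

\begin{proof}[Proof of Theorem~\ref{thm:epochs}]
\emph{Step 1: the kernel.}
Split the noise among the examples. That is, write
$U_r=\sum_{t\in I_r}U_{r,t}$ with $U_{r,t}=v_r(O_t)+\sigma b^{-1/2}\xi_{r,t}$,
where the $\xi_{r,t}$ are independent standard Gaussian vectors. Let $\Prob_i$
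now denote the law of the seed and all the $U_{r,t}$ when the data come from
$\nu_i$. Define
\[
\ell_t(o)=\prod_{r:\,t\in I_r}
\exp\Bigl(-\frac b{2\sigma^2}\|U_{r,t}-v_r(o)\|^2\Bigr).
\]
Run the learner on coin-flip labels. Take a further independent point
$O'\sim\nu_0$, and compute $\widehat V_t$ from $g^{(t)}$ and $n$ more unlabeled
points as in Algorithm~\ref{alg:kernel}. Set
\[
f_t(z)=\frac{\ell_t(z,1)-\ell_t(z,-1)}{2\ell_t(O')},\qquad
k=\frac1n\sum_{t\le n}\Bigl(\frac{g^{(t)}\otimes g^{(t)}}{\widehat V_t}
+f_t\otimes f_t\Bigr).
\]

\emph{Step 2: its norm.}
Fix $o$ and $o'$. Each round with $t\in I_r$ contributes to
$2\log(\ell_t(o)/\ell_t(o'))$ at most
\[
\frac{4b}{\sigma^2}+\frac{2\sqrt b}\sigma\ip{\xi_{r,t}}{v_r(o)-v_r(o')}.
\]
Given the past, the exponential of this quantity has mean at most
$e^{12b/\sigma^2}$. There are at most $M$ such rounds. Integrating over
$o,o'\sim\nu_0$ and using Jensen's inequality gives
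$\E\|f_t\|^2\le e^{12Mb/\sigma^2}$. With~\eqref{eq:rankone}, we obtain
$\E\|k\|_2\le2e^{12Mb/\sigma^2}$.

\emph{Step 3: its signal.}
Suppose that $(P,Q)$ is detected by time $n$. If
$\Prob_0(\sum_tB(g^{(t)})>\delta)\ge0.1$, then Step 2 of the proof of
Theorem~\ref{thm:upper}, applied to the terms with $j=0$, gives
$\ip{\eta}{k\eta}\ge\delta/(2n)$ with probability at least $1/20$. Otherwise,
Lemma~\ref{lem:wealth} shows that $\Prob_0$ and $\Prob_1$ are at total variation
distance at least $0.05$. We treat this case next.

Each $v_r$ is a function of the seed and the earlier messages. So for data from
any law $\nu$, the density of the messages given the seed is
$\prod_t\int\ell_t\,d\nu$, up to a factor that does not depend on $\nu$. Put
\[
a_t=\frac{\int w\eta(z)\,\ell_t(z,w)\,d\nu_0}{\int\ell_t\,d\nu_0}\in[-1,1],
\qquad L_\pm=\prod_t(1\pm a_t).
\]
Then $L_+=d\Prob_1/d\Prob_0$, and $L_-$ is the same ratio with $P$ and $Q$
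exchanged. Both have mean one under $\Prob_0$. Their geometric mean
$\Gamma=\prod_t(1-a_t^2)^{1/2}$ lies between them and satisfies
$1-\sum_ta_t^2\le\Gamma\le1$. With $\Delta=\E_0\min\{1,\sum_ta_t^2\}$, we have
$\E_0(1-\Gamma)\le\Delta$ and $\E_0(\sqrt{L_+}-\sqrt{L_-})^2\le2\Delta$. Hence
\[
0.1\le\E_0|L_+-1|\le\E_0|L_+-L_-|+\E_0(1-\Gamma)
\le2\sqrt{2\Delta}+\Delta\le4\sqrt\Delta.
\]
Thus $\Delta\ge1/1600$, and $\sum_ta_t^2\ge1/3200$ with $\Prob_0$-probability at
least $1/3200$.

Finally, $\ip{\eta}{f_t}=a_t/\zeta_t$, where
$\zeta_t=\ell_t(O')/\int\ell_t\,d\nu_0$ has mean one given the run. On the event
just described, Jensen's inequality for $x\mapsto x^{-2}$ gives
\[
n\ip{\eta}{k\eta}\ge\sum_t\frac{a_t^2}{\zeta_t^2}
\ge\frac{(\sum_ta_t^2)^3}{(\sum_ta_t^2\zeta_t)^2}.
\]
By Markov's inequality, the right side is at least $\frac14\sum_ta_t^2$ with
conditional probability at least $1/2$. In both cases, Lemma~\ref{lem:test}
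applies with $c=1/12800$ and $\Lambda=2e^{12Mb/\sigma^2}$.
\end{proof}

\end{document}
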